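# Information and chaos limits on the speed of stochastic cooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ noninteracting particles, initially uniform on a phase-space torus, which are cooled through one feedback parameter shared by all of them. Suppose that each turn preserves volume and stretches distances by at most $e^\lambda$, and that each measurement supplies at most $C$ nats. We find that the entropy removed in $M$ turns is at most $\int_0^M\min(C,\lambda t)\,dt$, to leading order. Lowering the energy per particle by a fixed amount therefore takes at least of order $\sqrt N$ turns, even without measurement error. We prove that the bound is asymptotically exact for a weakly kicked cat map, when the measurement may be any function of the microstate with $e^C$ values. For a uniform kick and a centroid pickup with Gaussian error of given relative size, we construct a noiseless lattice, depending on time and on $N$, that cools in $O(N/C+\sqrt N)$ turns. For large $N$, deep cooling and a fixed noise-to-signal ratio $U$, its rate approaches $\ln(1+1/U)/N$. This is optimal and exceeds van der Meer's rate $1/[N(1+U)]$.

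## I. Introduction

Maxwell's demon can lower the entropy of a system only at the expense of information. For volume-preserving dynamics under repeated feedback, this is expressed by

$$-\Delta S\le\sum_t I_t, \tag{1}$$

where $\Delta S$ is the entropy change and $I_t$ is the new mutual information supplied by the $t$-th measurement [1–3]. Ito and Sano [4] used the corresponding inequality for a Langevin particle to bound the temperature reachable by cold damping. In their Gaussian model, a measurement with noise-to-signal ratio $U$ supplies $\frac12\ln(1+1/U)$ nats, of which at most $1/[2(1+U)]$ are used. They closed by asking how mutual information is related to the stochastic cooling of many particles.

In stochastic cooling [5,6], a pickup reads the centroid of a sample of $N$ particles, and a kicker applies one correction to the whole sample. If the sample is rerandomized between turns, the best fractional decrease of temperature per turn is

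$$\frac{1}{N(1+U)}. \tag{2}$$

Cooling then takes of order $N$ turns even for $U=0$, which motivates the use of smaller samples at optical bandwidth [7]. Equation (1), in contrast, gives no restriction as $U\to0$. Later work compared and refined the information bounds on cooling [8,9], saturated a related bound when the controller can displace the state freely [10], and bounded rate–cost tradeoffs by a variational problem over control laws [11]. None of these determines how much information one shared kick can use. Ensemble controllability [12] shows that a shared control can steer many points, but does not determine this rate either.

Our approach draws on two ideas. Small perturbations can write a message into a chaotic orbit [13]. Also, a deep neural network can memorize $N$ separated points with about $\sqrt N$ parameters by extracting their digits [14], which matches a quadratic counting bound [15] up to logarithms. That result is the closest precedent for our exponent. It relies on maps that erase information, which Liouville's theorem forbids.

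In this paper we derive a bound that combines the mutual information with the expansion rate of the dynamics. We then give two models. In the first, an analytic map, the bound gives the least cooling time with its exact constant. The second uses the pickup and kicker of ordinary stochastic cooling. It shows that Eq. (2) can be exceeded when the mixing is deterministic and known.

## II. System and feedback protocol

The one-particle phase space is the flat torus $\mathbb T^{2d}=(\mathbb R/\mathbb Z)^{2d}$. The microstate at turn $t$ is $\Gamma_t=(z_1(t),\dots,z_N(t))$. The points $z_i(0)$ are independent and uniform.

At each turn $t=0,\dots,M-1$, an outcome $y_t$ is drawn from a conditional distribution given $\Gamma_t$ and the earlier outcomes $y_{<t}$. We assume

$$I_t:=I(\Gamma_t;y_t\mid y_{<t})\le C, \tag{3}$$

where $C\in(0,\infty]$ may depend on $N$. The control $u_t$ is any function of $y_0,\dots,y_t$ with values in a given closed subinterval of $[-1,1]$. All particles then move by

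$$z_i(t+1)=\Phi_t(z_i(t),u_t).$$

The maps $\Phi_t$ describe the kicker and the lattice, that is, the rest of the ring. They are fixed in advance. Each $\Phi_t(\cdot,u)$ is a volume-preserving bijection, and for some $\lambda>0$,

$$\operatorname{dist}\big(\Phi_t(z,u),\Phi_t(z',u')\big)\le e^\lambda\big[\operatorname{dist}(z,z')+|u-u'|\big]. \tag{4}$$

Let $H$ be a one-particle energy with Lipschitz constant $\kappa$, and fix $E$ with $\min H<E<\int H$. A protocol *cools to $E$* if $\langle N^{-1}\sum_iH(z_i(M))\rangle\le E$. The entropy per particle that separates the initial state from the canonical state of energy $E$ is

$$s(E)=\sup_{\beta\ge0}\Big[-\beta E-\ln\int e^{-\beta H}dz\Big]. \tag{5}$$

On this range of $E$, the function $s$ is positive, continuous and decreasing, and the supremum is attained.

## III. Main result

Put $S_C(M)=\int_0^M\min(C,\lambda t)\,dt$, and define $M_*$ by $S_C(M_*)=Ns$, where $s=s(E)$. Explicitly,

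$$M_*=\begin{cases}\dfrac{Ns}{C}+\dfrac{C}{2\lambda},& C\le\sqrt{2\lambda Ns},\\[2ex]\sqrt{2Ns/\lambda},& C\ge\sqrt{2\lambda Ns}.\end{cases} \tag{6}$$

**Theorem 1.** *Every protocol of Sec. II that cools to $E$ satisfies*

$$N\,s(E+\kappa/N)\le\sum_{k=1}^M\min\{C,\ \lambda k+\ln(2MN)\}. \tag{7}$$

*For fixed $H$, $E$ and $\lambda$, it follows that $M\ge(1-o(1))M_*$ as $N\to\infty$, uniformly in $C$.*

A kick applied $k$ turns before the end can use only about $\lambda k$ nats, because its remaining digits have no time to become visible. The next theorem shows that all the visible digits can be used.

Write $z=(x,p)$, let $e_p$ be the unit vector in the direction of $p$, and set

$$A=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad\Lambda=\frac{3+\sqrt5}{2}.$$

Consider the kicked cat map

$$\Phi(z,u)=A\big(z+u\sin(2\pi x)\,e_p\big),\qquad|u|\le N^{-1/2}. \tag{8}$$

**Theorem 2.** *Fix a Lipschitz $H$ on $\mathbb T^2$ and $E$ as above. Let $C=\ln Q$, where $Q=Q(N)\in\{2,3,\dots,\infty\}$ is arbitrary. For the map (8), the least number of turns needed to cool to $E$, over all measurements obeying Eq. (3) and all feedback rules, is*

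$$(1+o(1))\,M_*\qquad(N\to\infty),$$

*with $\lambda=\ln\Lambda$. Measurements with at most $Q$ outcomes achieve this.*

In this model Eq. (1) is therefore asymptotically attained when $C\ll\sqrt N$. Beyond $C=\sqrt{2\lambda Ns}$, more information gives no gain at leading order.

Theorem 2 lets the measurement inspect the whole microstate. The last result restricts both pickup and kicker to their usual forms. Take $\mathbb T^4$ with conjugate pairs $(x,p)$ and $(\theta,\phi)$, and represent $p$ in $[-\frac12,\frac12)$. The kick is uniform:

$$\Phi_t(z,u)=\Psi_t(z+u\,e_p). \tag{9}$$

The pickup reads the centroid $P_t=N^{-1}\sum_ip_i(t)$:

$$y_t=g_t(P_t-o_t)+\xi_t,\qquad\big\langle g_t^2(P_t-o_t)^2\big\rangle\le1/U. \tag{10}$$

Here the $\xi_t$ are independent standard Gaussian variables, the gains $g_t$ are fixed in advance, and the offset $o_t$ depends on $y_{<t}$. The error is thus specified relative to the signal. Equation (3) holds with $C=\frac12\ln(1+1/U)$.

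We take $H=p^2/2$. The effective temperature $T_{\rm eff}=\langle N^{-1}\sum_ip_i^2\rangle$ is initially $T_0=1/12$.

**Theorem 3.** *Fix $0<T<T_0$ and let $s=s(T/2)$. There are constants $c_T,N_T$ with the following property. For every $N\ge N_T$ and $U>0$, there are smooth symplectic maps $\Psi_t$ with Lipschitz constants at most $3$, and a protocol of the form (9)–(10), that reach $T_{\rm eff}\le T$ in*

$$M\le\frac{N(s+4)}{C}+c_T\sqrt N \tag{11}$$

*turns. If $C\ge(\ln N)^2$, a constant gain and zero offset suffice.*

By Theorem 1, the least cooling time over such machines has order $N/C+\sqrt N$ for every $U$.

Taking $\beta=1/T$ in Eq. (5), and comparing with a uniform distribution of variance $T$, gives

$$-\tfrac12\ln(2\pi eT)\le s\le\tfrac12\ln(T_0/T). \tag{12}$$

Now fix $U$, and let first $N\to\infty$ and then $T\to0$. Equations (7), (11) and (12) show that the optimal rate obeys

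$$\frac{\ln(T_0/T)}{M}\sim\frac1N\ln\Big(1+\frac1U\Big). \tag{13}$$

In this limit Shannon's formula replaces Eq. (2).

## IV. Proof

We prove Theorem 1 here, and Theorems 2 and 3 in the next section.

Call a turn $t$ *late* if $\lambda(M-t)+\ln(2MN)<C$. The late turns form a final segment $t\ge t_0$, which may be empty. For $t<t_0$, put $\hat u_t=u_t$. For a late turn, round $u_t$ to a grid value $\hat u_t$ with

$$|u_t-\hat u_t|\le e^{-\lambda(M-t)}/(MN).$$

A grid of at most $2MNe^{\lambda(M-t)}$ points suffices.

Let $\hat z_i$ be the final point reached from $z_i(0)$ under the sequence $\hat u$. Iterating Eq. (4) gives $\operatorname{dist}(\hat z_i,z_i(M))\le1/N$. Hence $\langle\sum_iH(\hat z_i)\rangle\le NE+\kappa$.

Given $y_{<t}$, the states $\Gamma_0$ and $\Gamma_t$ determine each other. The chain rule therefore gives $I(\Gamma_0;y_{<t_0})=\sum_{t<t_0}I_t$. Each late symbol adds at most the logarithm of its grid size, so

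$$I(\Gamma_0;\hat u)\le Ct_0+\sum_{t=t_0}^{M-1}\big[\lambda(M-t)+\ln(2MN)\big].$$

This is the right side of Eq. (7).

If $\Gamma_0$ and $\hat u$ were independent, volume preservation would make the $\hat z_i$ independent and uniform. Apply the Gibbs variational inequality to the joint law of $(\Gamma_0,\hat u)$, relative to the product of its marginals. For $\beta\ge0$ it gives

$$-\beta\Big\langle\sum_iH(\hat z_i)\Big\rangle\le I(\Gamma_0;\hat u)+N\ln\int e^{-\beta H}dz.$$

Optimizing over $\beta$ proves Eq. (7).

The right side of Eq. (7) is at most $S_C(M+1+\lambda^{-1}\ln(2MN))$. Since $S_C$ is convex and vanishes at zero, and $s$ is continuous, we obtain

$$M+1+\lambda^{-1}\ln(2MN)\ge(1-o(1))M_*.$$

If $M\le M_*$, the logarithm is $o(M_*)$, because $M_*\ge\sqrt{2Ns/\lambda}$. This proves the second assertion. ∎

## V. Models for stochastic cooling

Both models use the off-diagonal entry of $A^k$, which is the integer

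$$a_k=(\Lambda^k-\Lambda^{-k})/\sqrt5.$$

### Case 1: The kicked cat map

The map (8) satisfies Eq. (4) with $e^\lambda=\Lambda(1+2\pi N^{-1/2})$. The lower bound in Theorem 2 thus follows from Theorem 1. From now on $\lambda=\ln\Lambda=0.96\ldots$.

For the upper bound we construct about $e^{S_C(M)}$ kick sequences, any two of which send a random particle to almost independent points. We then show that one of these sequences cools the beam.

**The kick sequences.** Fix $0<\epsilon<1/20$ and set

$$\eta=e^{-\epsilon M},\qquad\eta_t=\eta e^{-\epsilon t},\qquad n=\lfloor\sqrt M\rfloor,\qquad M_0=\lfloor(1-8\epsilon)M\rfloor.$$

Let $\mathcal U$ consist of the sequences with $u_t=0$ for $t\ge M_0$ and

$$u_t=\eta_t+j_t\Lambda^{t+n-M_0},\qquad j_t\in\mathbb Z,\quad0\le j_t<\min\{Q,\eta^3\Lambda^{M_0-n-t}\} \tag{14}$$

for $t<M_0$. The term containing $j_t$ is below $\eta^3$, whereas $\eta^2\le\eta_t\le\eta$. The decreasing bias $\eta_t$ will prevent late kicks from undoing the effect of early ones.

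For large $M$ we have $M_0-n-3\epsilon M/\lambda\ge(1-12\epsilon)M$. Counting the choices in Eq. (14) therefore gives

$$\ln|\mathcal U|\ge S_C\big((1-12\epsilon)M\big). \tag{15}$$

We need the following theorem of Nazarov [16], a uniform version of a theorem of Zygmund. Suppose that every nonzero integer has at most $R$ representations as a difference of two elements of $\mathcal S\subset\mathbb Z$. Then for each $\alpha>0$ there is a finite $K(R,\alpha)$ such that

$$\|f\|_2^2\le K(R,\alpha)\int_V|f|^2 \tag{16}$$

whenever $f\in L^2(\mathbb T)$ has spectrum in $\mathcal S$ and $V\subset\mathbb T$ has measure at least $\alpha$.

Let $v=(v_1,v_2)$ be the positive unit eigenvector of $A$ for $\Lambda$. Its slope is irrational. Put $m_k=A^k(1,0)$ for $k\in\mathbb Z$.

**Lemma 1.** *There is a function $\omega$, with $\omega(b)\to0$ as $b\to0$, such that*

$$\operatorname{vol}\{|f|<b\|f\|_2\}\le\omega(b)$$

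*for every nonzero $f\in L^2(\mathbb T^2)$ with spectrum in $\{\pm m_k:k\in\mathbb Z\}$.*

*Proof.* We have $m_k\cdot v=v_1\Lambda^k$. A nonzero number $\pm\Lambda^k\pm\Lambda^l$ with $k\ge l$ has modulus between $(1-\Lambda^{-1})\Lambda^k$ and $2\Lambda^k$. Its value leaves at most two choices of $k$, and the first term then determines the second. So a nonzero vector has boundedly many representations as a difference in $\{\pm m_k\}$.

Let $f$ first be a trigonometric polynomial, and consider $\ell\mapsto f(\ell,j\ell)$ on $\mathbb T$. For large integers $j$ this function has the same norm and the same bound $R$ on representations. By Eq. (16), its modulus is below $b\|f\|_2$ on a set of measure less than $\alpha$ whenever $K(R,\alpha)b^2<1$. Its distribution converges to that of $f$ as $j\to\infty$. The bound passes to this limit, and then to $L^2$ limits. ∎

**Lemma 2.** *Let $z_t$ and $z'_t$ be the orbits of one uniform point $z_0$ under distinct $u,u'\in\mathcal U$. As $M\to\infty$, the law of $(z_M,z'_M)$ converges weakly to the uniform law on $\mathbb T^2\times\mathbb T^2$, uniformly in $Q$ and in the pair.*

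*Proof.* It suffices to treat an arbitrary sequence of pairs, and we may pass to subsequences. Primes refer to $u'$. Implied constants may depend on $\epsilon$.

*(i) Reduction to a displacement along $v$.* Lift both orbits to the plane from the same initial point. Then

$$z_t=A^tz_0+\sum_{r<t}u_r\sin(2\pi x_r)A^{t-r}e_p. \tag{17}$$

Define

$$\psi(z_0)=v_2\sum_{r<M_0}\Lambda^{-r}u_r\sin2\pi x_r,\qquad\tilde z=z_0+\psi(z_0)v.$$

Since $A^ke_p=\Lambda^kv_2v+O(\Lambda^{-k})$ for $k\ge0$, summing geometric series gives

$$z_t=A^t\tilde z+O(\eta)\qquad(0\le t\le M). \tag{18}$$

Let $\partial$ denote differentiation with respect to $z_0$ along $v$, and put $J_t=\Lambda^{-t}\partial x_t$. From Eq. (17),

$$J_t=v_1+2\pi\sum_{r<t}a_{t-r}\Lambda^{r-t}u_r\cos(2\pi x_r)J_r. \tag{19}$$

By induction, $J_t=v_1+O(M\eta)$. Differentiating Eq. (17) twice gives $|\partial^2x_t|\le\Lambda^{2t}$ by the same induction. Consequently,

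$$\partial\psi=2\pi v_2\sum_{t<M_0}u_t\cos(2\pi x_t)J_t=O(M\eta),\qquad\partial^2\psi=O(\Lambda^{M_0}). \tag{20}$$

The map $z_0\mapsto\tilde z$ has a periodic displacement and is increasing on every line parallel to $v$. It is thus a diffeomorphism of the torus, with Jacobian $1+\partial\psi$. Hence $\tilde z$ has density $1+o(1)$, uniformly.

*(ii) The separation time.* Put $\Delta_t=u'_t-u_t$, $\delta_t=x'_t-x_t$ and

$$W=\Big(\sum_t\Lambda^{-2t}\Delta_t^2\Big)^{1/2}.$$

Equation (14) gives $\Lambda^{n-M_0}\le W\le2\eta^3$. Choose the integer $\tau$ with $\Lambda^{-1}<W\Lambda^\tau\le1$. For large $M$, it satisfies $n\le\tau\le M_0-n$.

Subtracting the two versions of Eq. (17) gives

$$\delta_t=\sum_{r<t}a_{t-r}\big[\Delta_r\sin2\pi x_r+u'_r(\sin2\pi x'_r-\sin2\pi x_r)\big].$$

Thus $d=\max_{t\le M}\Lambda^{-t}|\delta_t|$ obeys $d\le\sqrt M\,W+4\pi M\eta d$, and so $d\le2\sqrt M\,W$. Inserting this bound and Eq. (18), we find

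$$\delta_t=\sum_{r<t}a_{t-r}\Delta_r\sin(2\pi m_r\cdot\tilde z)+O(M^{3/2}\eta\,\Lambda^{t-\tau}). \tag{21}$$

The sines are orthogonal under the uniform law. Therefore

$$\langle|\delta_t|\rangle=O(\Lambda^{t-\tau}). \tag{22}$$

Now define

$$D=\frac1{\sqrt5}\sum_{r\le\tau-n}\Lambda^{\tau-r}\Delta_r\sin(2\pi m_r\cdot\tilde z).$$

Because $M\Lambda^n\eta^3\to0$, the terms with $r>\tau-n$ are negligible in Eq. (21) when $t-\tau$ is bounded. For each fixed $k\in\mathbb Z$ we obtain

$$\delta_{\tau+k}=\Lambda^kD+o(1). \tag{23}$$

For the same reason, $D$ as a function of $\tilde z$ has squared norm $(W\Lambda^\tau)^2/10-o(1)$. This is bounded above and away from zero. Along a subsequence, $D$ therefore converges in law to some $D_\infty$. By Lemma 1, $D_\infty\ne0$ almost surely.

The gradient of $D$ with respect to $\tilde z$ is $O(\Lambda^{\tau-n})$. Translate $\tilde z$ by $\ell v$, with $\ell$ uniform in $[0,\Lambda^{n/2-\tau}]$. This preserves the uniform law and changes $D$ by $o(1)$. It moves $A^\tau\tilde z$ along a segment of direction $v$ and length $\Lambda^{n/2}$, and such segments equidistribute uniformly in their starting point. Hence

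$$(D,A^\tau\tilde z)\to(D_\infty,\zeta)\quad\text{in law}, \tag{24}$$

where $\zeta$ is uniform and independent of $D_\infty$.

*(iii) The two orbits are stretched differently.* Let

$$b_t=u'_t\cos2\pi x'_t-u_t\cos2\pi x_t,\qquad B=\sum_{t<M_0}|b_t|.$$

Subtracting the two versions of Eq. (19) gives $\max_t|J'_t-J_t|=O(B)$. Equation (20) then yields

$$\partial\psi'-\partial\psi=2\pi v_1v_2\sum_{t<M_0}b_t+O(M\eta B). \tag{25}$$

By Eq. (14),

$$b_t=\eta_t\big[\cos2\pi(x_t+\delta_t)-\cos2\pi x_t\big]+O(\eta^3).$$

The error terms sum to $O(M\eta^3)=o(\eta_\tau)$. By Eq. (22), the main term at $t=\tau+k$ has mean modulus $O(\eta_\tau e^{-\epsilon k}\min\{1,\Lambda^k\})$. This is summable over $k\in\mathbb Z$, since $0<\epsilon<\lambda$. Thus $\langle B\rangle=O(\eta_\tau)$, and we may pass to the limit term by term.

Equations (18) and (23)–(25) show that $(\partial\psi'-\partial\psi)/(2\pi v_1v_2\eta_\tau)$ converges in law to

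$$\sum_{k\in\mathbb Z}e^{-\epsilon k}\big[\cos2\pi(m_k\cdot\zeta+\Lambda^kD_\infty)-\cos2\pi(m_k\cdot\zeta)\big].$$

For fixed $D_\infty\ne0$, this is an absolutely convergent Fourier series in $\zeta$. Its coefficients are nonzero for all sufficiently negative $k$. By Lemma 1 it is nonzero almost surely. Since $\eta_\tau\ge\eta^2$, we conclude that

$$\Pr\{|\partial\psi'-\partial\psi|\ge\eta^3\}\to1. \tag{26}$$

*(iv) Independence.* Fix $(m,m')\in\mathbb Z^4\setminus\{0\}$, and put $F(z_0)=m\cdot A^M\tilde z+m'\cdot A^M\tilde z'$. By Eq. (18), it remains to prove that $\langle e^{2\pi iF}\rangle\to0$. We have

$$\partial F=\Lambda^M\big[(m\cdot v)(1+\partial\psi)+(m'\cdot v)(1+\partial\psi')\big],\qquad\partial^2F=O(\Lambda^{M+M_0}).$$

If $m+m'\ne0$, the bracket tends to a nonzero constant. If $m'=-m$, Eq. (26) applies. In both cases $|\partial F|\ge c\,\eta^3\Lambda^M$ with probability tending to one, for a constant $c>0$.

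Average $e^{2\pi iF(z_0+\ell v)}$ over $0\le\ell\le h$, where $h=M\eta^{-3}\Lambda^{-M}$. This does not change its mean over $z_0$. The error in linearizing $F$ on the segment is

$$O(h^2\Lambda^{M+M_0})=O\big(M^2e^{(6-8\lambda)\epsilon M}\big)=o(1).$$

Wherever the lower bound on $|\partial F|$ holds, the average with the linearized phase is $O(1/M)$. Hence every nonconstant Fourier mode has mean tending to zero. ∎

**Selection of a cooling sequence.** We combine a second moment estimate with concentration, following Frieze [17].

Fix $\gamma>0$, take $M=\lceil(1+\gamma)M_*\rceil$, and choose $\epsilon$ with $(1-12\epsilon)(1+\gamma)\ge1+\gamma/2$. Since $M\ge\sqrt{2Ns/\lambda}$, the kicks (14) are below $N^{-1/2}$ for large $N$. Equation (15) and convexity give

$$\ln|\mathcal U|\ge(1+\gamma/2)Ns(E).$$

Choose $E'\in(\min H,E)$ such that $s':=s(E')<(1+\gamma/2)s(E)$.

For $u\in\mathcal U$, let $X_u$ be the final energy per particle when $u$ is applied without feedback. The final points are independent and uniform. By Cramér's theorem,

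$$p_1:=\Pr\{X_u\le E'\}=e^{-N(s'+o(1))},$$

and $p_1$ does not depend on $u$.

Let $\beta$ attain the supremum in Eq. (5) at $E'$. For $u\ne u'$, Markov's inequality and Lemma 2 give

$$\Pr\{X_u\le E',\,X_{u'}\le E'\}\le e^{2\beta NE'}\big\langle e^{-\beta H(z_M)-\beta H(z'_M)}\big\rangle^N\le p_2,$$

with $p_2=e^{-N(2s'-o(1))}$ independent of the pair.

Put $X=\min_uX_u$. Apply the Cauchy–Schwarz inequality to the number of $u$ with $X_u\le E'$. Since $|\mathcal U|p_1\ge1$ for large $N$, we obtain

$$\Pr\{X\le E'\}\ge\frac{|\mathcal U|^2p_1^2}{|\mathcal U|p_1+|\mathcal U|^2p_2}=e^{-o(N)}.$$

Changing one initial point changes $X$ by at most $h_0/N$, where $h_0=\max H-\min H$. The bounded differences inequality [18] gives

$$\Pr\{X\le\langle X\rangle-a\}\le e^{-2Na^2/h_0^2}\qquad(a>0).$$

The last two bounds force $\langle X\rangle\le E'+o(1)$, which is below $E$ for large $N$.

Finally, let the measurement at turn $t$ report the symbol $j_t$ of the lexicographically first minimizer. This is a function of $\Gamma_t$ and $y_{<t}$, because together they determine $\Gamma_0$. It takes at most $Q$ values. The resulting protocol cools to $E$ in $M$ turns. As $\gamma$ is arbitrary, Theorem 2 follows. ∎

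### Case 2: Centroid pickup and uniform kick

We now prove Theorem 3. The protocol first learns a coarse histogram of the beam from centroid readings. It then sends about $\sqrt N$ separate corrections in the digits of each kick. Auxiliary symbols are defined afresh, and all estimates are uniform in $U$.

Let $q=\lfloor1/(2\sqrt T)\rfloor+1$, so that $1/(4q^2)<T$. Divide the $p$ circle into $q$ equal *rows*, with row $l$ centered at $l/q$. Divide the $\theta$ circle into $2N$ equal *columns*. A *cell* $c$ is the intersection of a row and a column, and $\nu_c$ is its occupation number. By Eq. (12), the number of possible histograms is

$$\binom{N+2Nq-1}{N}\le[e(1+2q)]^N\le\big[e(3+T^{-1/2})\big]^N\le e^{N(s+3.1)}. \tag{27}$$

Set $w=N^{-3}$ and $\mu=N^{-10}$. Choose a smooth periodic function $S$ of mean zero, with $S'=1$ outside an arc of length $w$. For each cell, choose a smooth cutoff $\chi_c(\theta,p)$ supported in the cell and equal to one except within $w$ of its boundary. These functions can be taken bounded, with first and second derivatives $O(w^{-1})$ and $O(w^{-2})$.

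With probability $1-O(1/N)$, no particle starts within $2w$ of a cell boundary or of the cut $p=\pm\frac12$, and none has $x$ in the exceptional arc.

**Reading one centroid.** We use the refinement scheme of Schalkwijk and Kailath [19]. Keep the beam fixed, and suppose that $\langle(P-o)^2\rangle\le V$. Take $g^2=1/(UV)$, which satisfies Eq. (10). After the reading, replace $o$ by $o+y/[g(1+U)]$. The new mean square error is at most

$$\frac{VU^2+UV}{(1+U)^2}=Ve^{-2C}.$$

Start from $o=0$ and $V=1$, and repeat $L=\lceil(\ln N)^2/C\rceil$ times. By Chebyshev's inequality, the final error exceeds $\Delta=Ne^{-LC}$ with probability at most $N^{-2}$. If $C\ge(\ln N)^2$ then $L=1$, so every reading has the same gain and zero offset.

**Reading the histogram.** This step is a random weighing scheme in the manner of Erdős and Rényi [20]. Put $m=\lceil N(s+3.5)/(LC)\rceil$, and take numbers $\epsilon_{jc}\in[0,\mu]$ for $j=1,\dots,m$. Let $F_j$ be the time-one map of the Hamiltonian

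$$-S(x)\sum_c\epsilon_{jc}\chi_c(\theta,p),$$

and let $F_0$ be the identity. The Hessian is $O(\mu w^{-2})$, so $F_j$ and its inverse have Lipschitz constants $1+o(1)$.

On the event above, $F_j$ adds $\epsilon_{jc}$ to the momentum of each particle in cell $c$ and changes nothing else. The centroid $P^{(j)}$ of the image beam therefore satisfies

$$P^{(j)}-P^{(0)}=\frac1N\sum_c\epsilon_{jc}\nu_c. \tag{28}$$

With the kicker off, read $P^{(0)},\dots,P^{(m)}$ for $L$ turns each. Pass between them by the lattice maps $F_jF_{j-1}^{-1}$, and end with $F_m^{-1}$. Since $m\le N$ for large $N$, all reading errors are at most $\Delta$ with probability $1-o(1)$.

The controller selects a histogram that fits every difference (28) within $2\Delta$. The true histogram does so. Another histogram $\nu'$ can fit only if

$$\Big|\sum_c\epsilon_{jc}(\nu_c-\nu'_c)\Big|\le4N\Delta\quad\text{for all }j.$$

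Draw the $\epsilon_{jc}$ independently and uniformly. Since some $\nu_c-\nu'_c$ is a nonzero integer, this event has probability at most

$$(8N\Delta/\mu)^m=(8N^{12}e^{-LC})^m\le e^{-N(s+3.5-o(1))}.$$

By Eq. (27), the total probability of error tends to zero. We fix a table $\epsilon_{jc}$ that does at least as well as the average. For large $N$, the number of turns used is

$$L(m+1)\le N(s+3.5)/C+2L\le N(s+4)/C+2. \tag{29}$$

No further readings are needed.

**Shifting all columns in $O(\sqrt N)$ turns.** Let $K=\lceil\sqrt N\rceil$. Arrange the columns in at most $2K$ groups of at most $K$, and label them $(j,k)$ with $0\le k<K$. Suppose that the controller wants to shift $p$ in column $(j,k)$ by $\alpha_{jk}\in\{0,1/q,\dots,(q-1)/q\}$. Unused labels have $\alpha_{jk}=0$.

Fix a large multiple $b$ of $q$, independent of $N$. Let $f_j(\theta)$ vanish outside group $j$ and equal $\mu b^{k-K}$ in column $(j,k)$, with smooth ramps of width $w$ at the column edges. Let $\hat S$ be a periodic primitive of $S$. The Hamiltonian $-f_j(\theta)\hat S(p)$ generates the map

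$$G_j:\quad x\mapsto x-f_j(\theta)S(p),\qquad\phi\mapsto\phi+f'_j(\theta)\hat S(p).$$

Both $G_j$ and its inverse have Lipschitz constants $1+o(1)$.

Apply $G_j$, a uniform kick $u_j$, then $G_j^{-1}$, and then the kick $-u_j$. This takes three turns. Consider a particle off the ramps, for which $[p,p+u_j]$ misses the exceptional arc. The only net change is

$$x\mapsto x+f_j(\theta)u_j. \tag{30}$$

The unknown value of $p$ cancels, as do the contents of the uninitialized registers of Ben-Or and Cleve [21].

Let $R$ be the least integer with $a_R\ge b^K/(\mu w)$. Then $R=O(\sqrt N)$. Apply $A^{-1}$ to $(x,p)$ for $R$ turns, perform the above commutator for every group, and then apply $A$ for $R$ turns. Choose

$$u_j=\frac{b^K}{\mu a_R}\sum_{k=0}^{K-1}b^{-k}\alpha_{jk}\in[0,w].$$

By Eq. (30), the net momentum shift in column $(j,k)$ is

$$a_Rf_ju_j=\sum_{k'}b^{k-k'}\alpha_{jk'}\equiv\alpha_{jk}+\delta\pmod1,\qquad0\le\delta\le1/b. \tag{31}$$

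Indeed, the terms with $k'<k$ are integers, and those with $k'>k$ sum to at most $1/b$. The coordinate $x$ is shifted by an amount that depends only on the column, while $\theta$ and $\phi$ are unchanged. The lattice maps do not depend on the $\alpha_{jk}$, so the data enter only through the uniform kicks.

**Shifting all rows in $O(1)$ turns.** Let $\sigma_l\in[0,1)$ be prescribed multiples of $1/(2N)$, and fix a small $\gamma>0$. Choose a smooth $\sigma(p)$ that equals $\sigma_l$ in row $l$, except within $\gamma$ of its edges. Let $S_\gamma$ be defined like $S$, but with an arc of length $\gamma$.

Consider the time-one map of the Hamiltonian $S_\gamma(\phi)\sigma(p)$. Off the exceptional sets, it shifts $\theta$ by $\sigma_l$ and changes nothing else. The Hessian is bounded independently of $N$, so the flow splits into $O(1)$ maps with Lipschitz constants at most $3$. These shifts preserve the distance to the column edges.

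**Cooling.** Repeat the following round $\rho$ times.

1. Shift the rows, using new prescribed values $\sigma_l$.
2. In every column whose particles all lie in a single row $l$, shift $p$ by $-l/q$ modulo one. Assign the shift zero to all other columns.

The controller follows the nominal motion of the cells from the histogram it has read.

Nominally, a particle in row zero stays there. Suppose that the $\sigma_l$ are drawn independently and uniformly in each round. A given particle then shares its column with a particle of another row with probability at most $(N-1)/(2N)<\frac12$. Otherwise it is moved to row zero. The expected fraction outside row zero after $\rho$ rounds is thus at most $2^{-\rho}$. We fix in advance shifts that achieve this bound on average over the initial beam.

It remains to compare the actual and nominal motions. By Eq. (31), the accumulated momentum error is at most $\rho/b$. Apart from the events of probability $o(1)$ already excluded, a particle follows its nominal cell unless one of the following occurs.

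* Its initial $p$ is within $\gamma+\rho/b$ of a row edge. This has probability at most $2q(\gamma+\rho/b)$.
* Its initial $\phi$ lies in the arc of $S_\gamma$. This has probability $\gamma$.
* It meets the arc of $S$ during a column shift.

To bound the last event, consider the ideal motion in which every shift is exactly the one computed above for the nominal cell. The actual motion agrees with it up to the first exception. In the ideal motion, $x$ remains uniform conditionally on the initial $(\theta,p)$ of all particles. The momentum after $A^{-R}$ is then uniform too, since it contains $x$ with the nonzero integer coefficient $-a_R$. The last event therefore has probability at most $2\rho w=o(1)$.

Particles in row zero have $p^2\le1/(4q^2)$, and all others have $p^2\le1/4$. Hence

$$T_{\rm eff}\le\frac1{4q^2}+\frac14\Big[2^{-\rho}+2q\Big(\gamma+\frac\rho b\Big)+\gamma\Big]+o(1).$$

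Choose $\rho$, then $\gamma$ and $b$, depending only on $T$, so that this is below $T$ for large $N$. The rounds take at most $c\sqrt N$ turns, with $c$ depending only on $T$. Together with Eq. (29), this proves Theorem 3. ∎

## VI. Discussion

We have related the speed of stochastic cooling to mutual information, as proposed in Ref. [4], for noninteracting particles with deterministic volume-preserving dynamics. The measurement supplies at most $C$ nats per turn, and a kick followed by $k$ turns can use only about $\lambda k$ nats. For the weakly kicked cat map with arbitrary measurements, these two restrictions determine the cooling time exactly to leading order. For a centroid pickup and a uniform kick with a designed lattice, they determine its order, and also the optimal rate of deep cooling.

Chaos is a resource here, whereas in the stabilization of a single orbit it is a cost [1]. If the sensitivity of the final state to a kick grows only polynomially with time, the rounding argument of Sec. IV allows only $O(\ln(MN))$ useful nats per turn. Such a lattice needs at least of order $N/\ln N$ turns, however accurate the measurement is.

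The constructions establish limits of principle and are not proposals for an existing ring. They assume exactly known dynamics, exponentially precise kicks and unrestricted computation. For small $C$, Case 2 also needs an adjustable gain at a fixed relative error. It remains open how much of the improvement over Eq. (2) survives a heat bath or interactions between particles, and whether Eq. (6) holds for a generic chaotic lattice with $\lambda$ equal to its largest Lyapunov exponent.
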